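# The Exact Threshold for Linear Programming Decoding in Non-adaptive Quantitative Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Quantitative Group Testing (QGT), $K$ of $N$ items are defective, and each test reports how many defectives its pool contains. The basic linear programming (LP) decoder looks for a point of $[0,1]^N$ that agrees with all the test results. We determine, to first order and over all test designs, how many noiseless non-adaptive tests this decoder needs for exact recovery with probability tending to one. For $K\to\infty$ and $K\le N/2$, the answer is
$$m^\star=2K\max\left\{1-\frac KN,\ \frac{\log (N/K)}{\log K}\right\}.$$
We construct designs with $(1+o(1))m^\star$ tests. We also prove that with $(1-\epsilon)m^\star$ tests, every design fails on almost every defective set. For $K=N^\theta$ with $0<\theta\le 1/2$, the LP decoder therefore attains the information-theoretic threshold, including its constant. For $1/2<\theta<1$ it needs $(2+o(1))K$ tests, which exceeds that threshold by the factor $\theta/(1-\theta)$.

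## I. Introduction

In QGT one has to locate $K$ defective items among $N$ by testing pools of items. The outcome of a test is the number of defectives in the pool. A scheme is *non-adaptive* if all pools are fixed before any outcome is seen. As in Karimi, Kazemi, Heidarzadeh, Narayanan and Sprintson [1], we ask for *exact recovery* with a *probabilistic guarantee*: the whole defective set must be found with probability tending to one.

The outcomes are linear in the indicator vector of the defective set. One can therefore drop the integrality constraint and solve a linear program. This decoder runs in polynomial time and uses no knowledge of how the pools were built. It is natural to ask whether it can exploit the extra information that a count carries over a yes/no answer, and how much it loses against exhaustive search when the pools are chosen as well as possible. We answer both questions.

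### A. Related Work and Applications

QGT is also known as coin weighing, and it models the detection of active users on an adder channel. Any non-adaptive scheme needs $(2-o(1))K\log(N/K)/\log K$ tests [2], [3]. For $K=N^\theta$, random designs meet this bound under exhaustive search [4], [5]. For arbitrary $K$, the constructions of Lindström [6] and of Cantor and Mills [7] use $(2+o(1))N/\log N$ tests.

The scheme of [1] attaches the items to the right nodes of a sparse graph, gives each node a BCH signature matrix, and decodes by peeling. It uses about $1.19K\log_2(N/K)$ tests. Hahn-Klimroth and Müller [8] combined spatial coupling with a tailored decoder to come within a $\theta$-dependent constant factor of the lower bound. Soleymani and Javidi [9] come within a factor $O(\log\log K)$. A recent overview appears in [10].

### B. Connection with Compressed Sensing

LP recovery of non-negative sparse vectors is governed by the faces of the polytope spanned by the columns of the measurement matrix [11]. Vandermonde matrices need only $2K+1$ rows [11], [12], but their entries are very large and they are not test designs.

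For binary matrices, the published guarantees use $O(K\log(N/K))$ rows. They are based on expanders [13] or on independent random entries [14]. For centrally symmetric random ensembles, the feasibility problem over the cube has its threshold at $N/2$ [15], [16]. These results analyze particular families of matrices, whereas we optimize over all binary matrices.

### C. Main Contributions

We show that $m^\star$ is a sharp threshold for LP decoding whenever $K\to\infty$ and $K\le N/2$.

The construction retains the right nodes and signature matrices of [1], and has three ingredients.

1. An integer signature forces a linear program to resolve $t$ defectives using $2t+6$ rows. In the sparse design its entries have size $\sqrt{N/K}\,K^{o(1)}$. It combines the polynomial certificates of [11], [12] with a single paraboloid lifting shared by all defectives of a node.
2. The Chinese remainder theorem trades the size of the entries against the number of rows, with no first-order loss.
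3. An affine plane replaces each row with entries up to $K^{1/2-o(1)}$ by $1+o(1)$ binary tests on average. This step plays the role of the detecting matrices of [6], [7]. It uses lines through a point as disjoint recovery sets, as in codes for private information retrieval [17].

The new part of the converse says that even real matrices need $(2-o(1))K(1-K/N)$ rows. For $K=N/2$ this follows from Cover's count [18]. Our proof is self-contained. It is a probabilistic version of the vertex counting behind the Upper Bound Theorem [19] and its extensions by Clarkson [20] and Wagner [21].

## II. Problem Setup and Notation

Vectors and matrices are written in bold, logarithms have base 2, and $[n]=\{1,\dots,n\}$. All limits are taken along a sequence of pairs $(N,K)$ with $K\to\infty$ and $K\le N/2$. The designer knows $K$. We write
$$\delta=K/N,\qquad L=\log K .$$

Let $S$ be the defective set and $\mathbf x\in\{0,1\}^N$ its indicator vector. A design is a matrix $\mathbf A\in\{0,1\}^{m\times N}$, and the outcomes are $\mathbf y=\mathbf A\mathbf x$. The decoder solves
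$$\text{find }\ \mathbf z\in[0,1]^N\ \text{ such that }\ \mathbf A\mathbf z=\mathbf y. \tag{LP}$$
We say that *LP recovers $\mathbf x$* if $\mathbf x$ is the only solution. For any solution $\mathbf z$, the difference $\mathbf d=\mathbf z-\mathbf x$ satisfies $\mathbf A\mathbf d=\mathbf 0$ and
$$d_j\ge 0\quad (j\notin S), \tag{1}$$
$$d_j\le 0\quad (j\in S). \tag{2}$$

## III. Proposed Algorithm

Every item is attached to exactly one right node. Node $g$ has an integer *signature matrix* $\mathbf U_g$ with one column for each of its items. We write $\mathbf d_g$ for the restriction of $\mathbf d$ to these items. Proofs of the lemmas are collected in the appendix.

### A. Signature matrices

**Definition 1 (sparse signature).** Fix positive integers $t,Q,H$, and put $D=4tH$ and $E=2DQ^{2t}$. A *label* is a triple $(b,u,v)$, where $b\in[Q]$ is called the *bin* and $u,v\in[H]$ are coprime. Put $a=2t(u+v)$. The column of an item with this label consists of the $2t+1$ numbers
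$$a\,b^k+k\,v\,b^{k-1},\qquad k=0,1,\dots,2t,$$
followed by the five base-$E$ digits of $h=\lceil D^4v^2/a\rceil$.

Since $a\le D$ and $h\le D^5<E^5$, the column is well defined. It has $2t+6$ entries, all in $\{0,\dots,E\}$.

A node with this signature is called *$t$-resolvable* if:

- it has at most $t$ defectives;
- these defectives lie in distinct bins;
- no defective shares its label with another item of the node.

**Lemma 1.** *If node $g$ has the sparse signature and is $t$-resolvable, then $\mathbf U_g\mathbf d_g=\mathbf 0$ and (1) imply $\mathbf d_g=\mathbf 0$.*

When the defectives form a sizeable fraction of the items, a simpler signature uses fewer rows.

**Definition 2 (dense signature).** Order the items of the node. The column of the $b$-th item is $(1,b,\dots,b^t)^{\mathsf T}$.

A node with this signature is called *$t$-resolvable* if $\mathbf x$ changes value at most $t$ times along the order.

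**Lemma 2.** *If node $g$ has the dense signature and is $t$-resolvable, then $\mathbf U_g\mathbf d_g=\mathbf 0$, (1) and (2) imply $\mathbf d_g=\mathbf 0$.*

### B. Encoding algorithm

The signatures must now be turned into binary tests. We first reduce the size of their entries.

**Lemma 3.** *Let $q\ge2$, and let $q_1,\dots,q_s\ge q$ be pairwise coprime integers whose product is at most $B/2$. Let $\nu\ge0$ be an integer with $E\le q^\nu B/2$. For every $s$-row matrix $\mathbf U$ with entries in $\{0,\dots,E\}$, there is an $(s+\nu)$-row matrix $\mathbf U'$ with entries in $\{0,\dots,B\}$ whose row space contains that of $\mathbf U$.*

Next, let $p$ be a prime, and identify the right nodes with the $p^2$ points of the plane $\mathbb F_p^2$. Write $g(j)$ for the node of item $j$, and let $B\le p$.

Suppose that each item $j$ carries a number $c_j\in\{0,\dots,B\}$. Create one test for every point, and one test for every line with slope in $\{1,\dots,B\}$. Item $j$ is placed in the following tests:

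- those of the lines through $g(j)$ with slopes $1,\dots,c_j$;
- those of all points on these lines other than $g(j)$.

**Lemma 4.** *For every node $g$, the linear form $\sum_{j:\,g(j)=g}c_jz_j$ is a linear combination of these $p^2+Bp$ tests.*

**Example 1.** Let $p=3$ and $B=2$. An item at $(0,0)$ with $c_j=2$ joins the lines of slopes 1 and 2 through the origin. It also joins the points $(1,1),(2,2),(1,2),(2,1)$. At each point, add the tests of the lines through it and subtract the test of the point itself. The item contributes $2$ at the origin and $0$ everywhere else.

The two steps combine as follows.

**Lemma 5.** *Let $p\to\infty$ through primes, and let $s\to\infty$ with $s=O((\log p)^{1/3})$. Suppose each of $p^2$ nodes has an $s$-row signature with entries in $\{0,\dots,E\}$. Then there is a binary matrix $\mathbf A_1$ with at most*
$$(1+o(1))\,p^2s\,\max\{1,\ \log E/\log p\}$$
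*rows such that $\mathbf A_1\mathbf d=\mathbf 0$ implies $\mathbf U_g\mathbf d_g=\mathbf 0$ for every $g$.*

A few nodes will not be resolvable. For them we use the noiseless case of a theorem of Kueng and Jung [14, Theorem 3].

**Lemma 6 ([14]).** *There are constants $C,c>0$ with the following property. Let $\mathbf A_2$ have $n\ge Ck\log(eN/k)$ rows and $N$ columns of independent fair bits. With probability at least $1-(N+1)e^{-cn}$, every non-negative vector $\mathbf w$ with at most $k$ non-zero entries is the only non-negative solution of $\mathbf A_2\mathbf z=\mathbf A_2\mathbf w$.*

We take $n=\lceil Ck\log(eN/k)\rceil$, with $C$ large enough that this probability tends to one. Splitting $\mathbf d$ into its positive and negative parts then gives
$$\mathbf A_2\mathbf d=\mathbf 0\ \text{ and }\ |\{j:d_j<0\}|\le k\quad\Longrightarrow\quad \mathbf d=\mathbf 0. \tag{3}$$

The measurement matrix $\mathbf A$ consists of the rows of $\mathbf A_1$ and $\mathbf A_2$. Put $\mu=\lceil L^{1/3}\rceil$. There are two choices of parameters.

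*Sparse design.* Let $p$ be the least prime with $p^2\ge K/\mu$, and set
$$t=\mu+\lceil\mu^{2/3}\rceil,\qquad Q=\mu^9,\qquad H=\big\lceil\sqrt{3\mu N/K}\,\big\rceil,\qquad k=\lceil K/L^2\rceil .$$
Each item independently receives a uniform node and a uniform label. The nodes use the sparse signature.

*Dense design.* Let $p$ be the least prime with $p^2\ge N/\mu$, and set
$$t=\lceil 2\delta(1-\delta)\mu+\mu^{2/3}\rceil,\qquad k=\lceil N\mu^{-1/4}\rceil .$$
Order the items uniformly at random, and cut the order into $p^2$ consecutive blocks of at most $\mu$ items. The blocks are the nodes, and they use the dense signature.

### C. Decoding algorithm

The decoder solves (LP) by any method and outputs the solution. It needs only $\mathbf A$ and $\mathbf y$. The nodes, labels and linear combinations above are used solely to prove that the solution is unique.

## IV. Main Results

Recall that $m^\star=2K\max\{1-K/N,\ \log(N/K)/\log K\}$. Theorem 1 gives achievability and Theorem 2 gives the converse.

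**Theorem 1.** *Let $K\to\infty$ and $K\le N/2$. There is a random binary matrix $\mathbf A$ with at most $(1+o(1))m^\star$ rows such that, for each fixed $\mathbf x\in\{0,1\}^N$ of weight $K$, LP recovers $\mathbf x$ with probability $1-o(1)$, uniformly in $\mathbf x$.*

*If $K=o(N)$, then $\mathbf A$ can be chosen so that more holds. Each fixed non-negative real vector $\mathbf x$ with at most $K$ non-zero entries is, with probability $1-o(1)$, the only non-negative solution of $\mathbf A\mathbf z=\mathbf A\mathbf x$.*

By averaging, some fixed matrix of this size recovers all but a vanishing fraction of the defective sets.

**Theorem 2.** *Let $K\to\infty$ and $K\le N/2$, and fix $0<\epsilon<1$. For every binary matrix with $m\le(1-\epsilon)m^\star$ rows, the fraction of weight-$K$ vectors that LP recovers is $o(1)$.*

*Moreover, for every real matrix with $m\le 2(1-\epsilon)K(1-K/N)$ rows, this fraction is at most $23K^{3/2}e^{-\epsilon^2K/8}$.*

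A fixed linear objective, such as a weighted $\ell_1$ norm, does not lower the threshold. If $\mathbf x$ is the unique minimizer of such an objective, then LP recovers $\mathbf x$ once the objective is appended as one more real row. The information-theoretic part of the converse holds for every decoder.

Theorem 1 also shows that a $0/1$-polytope can imitate a cyclic polytope on almost all of its vertex subsets.

**Corollary 1.** *Fix $1/2\le\theta<1$ and let $K=\lfloor N^\theta\rfloor$. There are $N$ points in $\{0,1\}^m$, with $m=(2+o(1))K$, such that all but a vanishing fraction of their $K$-subsets are vertex sets of simplex faces of their convex hull.*

## V. Proofs of Main Theorems

### A. Proof of Theorem 1

We use the sparse design when $\delta\le\mu^{-1/5}$ and the dense design otherwise. For the second assertion we always use the sparse design, with $S$ the support of $\mathbf x$.

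Suppose that (3) holds and that at most $k$ defectives lie in nodes that are not $t$-resolvable. Let $\mathbf d=\mathbf z-\mathbf x$ for a solution $\mathbf z$. By Lemma 5 together with Lemma 1 or Lemma 2, $\mathbf d$ vanishes on every resolvable node. By (1), it then has at most $k$ negative entries. So $\mathbf d=\mathbf 0$ by (3).

For the sparse design, this argument does not use (2). It therefore also covers the second assertion. It remains to bound the number of unresolved defectives and to count the tests.

*Sparse design.* The number of coprime pairs in $[H]^2$ is at least
$$H^2\Big(1-\sum_{n\ge2}n^{-2}\Big)\ge H^2/3\ge\mu N/K .$$
Hence there are at least $QN$ combinations of a node and a label.

Fix a defective item. Its node can fail to be resolvable in three ways.

- The number of other defectives in the node is binomial with mean at most $\mu$. By the Chernoff bound, it reaches $t$ with probability at most $\exp(-\mu^{1/3}/3)$.
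- The expected number of pairs of defectives in the node that share a bin is at most $(\mu+\mu^2)/Q$.
- The expected number of defectives in the node that share their label with a non-defective item of the node is at most $(1+\mu)/Q$.

The failure probability is thus $O(\mu^{-7})=O(L^{-7/3})$. By Markov's inequality, more than $k$ defectives are unresolved with probability $O(L^{-1/3})$.

The prime number theorem gives $p^2=(1+o(1))K/\mu$. Also,
$$s=2t+6=(2+o(1))\mu,\qquad \log p=\left(\tfrac12-o(1)\right)L,$$
$$\log E=\tfrac12\log(N/K)+O(\mu\log\mu)=\tfrac12\log(N/K)+o(L).$$
By Lemma 5, the number of rows of $\mathbf A_1$ is at most
$$(2+o(1))K\max\{1,\ \log(N/K)/L\}.$$
This is $(1+o(1))m^\star$ when $\delta\to0$.

The matrix $\mathbf A_2$ has $O(K\log N/L^2)$ rows. This is $o(m^\star)$, because $m^\star\ge K\log N/(2L)$.

*Dense design.* The number of changes of $\mathbf x$ within a block is a sum of at most $\mu-1$ indicators. Each has mean $2\delta(1-\delta)N/(N-1)$, so the sum has mean at most $2\delta(1-\delta)\mu$. Indicators of disjoint pairs of positions have covariance $O(1/N)$, so the sum has variance $O(\mu)$.

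By Chebyshev's inequality, a block is not resolvable with probability $O(\mu^{-1/3})$. By Markov's inequality, such blocks contain more than $k$ items with probability $O(\mu^{-1/12})$.

Since $\delta>\mu^{-1/5}$, we have $s=t+1=(2+o(1))\delta(1-\delta)\mu\to\infty$ and $\log p=(\frac12+o(1))L$. The entries are at most $E=\mu^t$, so $\log E=o(L)$. By Lemma 5, the number of rows of $\mathbf A_1$ is at most
$$(1+o(1))p^2s=(2+o(1))K(1-\delta).$$
The matrix $\mathbf A_2$ has $O(N\mu^{-1/4}\log\mu)=o(K)$ rows. ∎

### B. Proof of Theorem 2

We treat the two terms of $m^\star$ separately.

*The information-theoretic term.* This part is the classical argument of [2], [3]. Let $\mathbf A$ be binary, with $m\le2(1-\epsilon)K\log(N/K)/L$, and let $S$ be uniform.

Each outcome is hypergeometric with variance at most $K/4$. By Markov's inequality, $\mathbf y$ lies within Euclidean distance $\sqrt{mKL}$ of its mean with probability at least $1-1/(4L)$. Comparing volumes, the number of integer points in this ball is at most
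$$(2\pi e)^{m/2}\left(\sqrt{KL}+\tfrac12\right)^m=K^{(1/2+o(1))m}\le (N/K)^{(1-\epsilon+o(1))K}.$$
Each outcome vector is decoded to at most one set, and there are at least $(N/K)^K$ sets. Since $N/K\ge2$, every decoder succeeds with probability $o(1)$.

*The geometric term.* Let $\mathbf A$ be real, with columns $\mathbf a_1,\dots,\mathbf a_N$ and $m\le 2(1-\epsilon)K(1-\delta)$. Let $\mathcal S$ be the family of $K$-sets that LP recovers.

An *arrangement* in $\mathbb R^r$ is a list of affine functions $\varphi_1,\dots,\varphi_N$. It is *simple* if any $r$ of their gradients are independent and no $r+1$ of the functions have a common zero. The *cell* of a set $S$ is the region where $\varphi_j<0$ for $j\in S$ and $\varphi_j>0$ for $j\notin S$.

**Lemma 7.** *There are $2m$ simple arrangements, each of dimension less than $m$, such that every $S\in\mathcal S$ has a non-empty bounded cell in one of them.*

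Fix one of these arrangements, of dimension $r$, and a generic vector $\mathbf c\in\mathbb R^r$. A *vertex* $\mathbf w$ is the common zero of $r$ of the functions. At each vertex, write
$$\mathbf c=\sum_{j:\,\varphi_j(\mathbf w)=0}\lambda_j\nabla\varphi_j .$$
All the $\lambda_j$ are non-zero, by genericity. Let $i=i(\mathbf w)$ be the number of negative $\lambda_j$. Let $n_+$ and $n_-$ be the numbers of functions that are positive and negative at $\mathbf w$. When $r=0$, the single point is a vertex with $i=0$.

**Lemma 8.** *For all $\alpha,\beta\in[0,1]$,*
$$\sum_{\mathbf w}\alpha^{i}(1-\alpha)^{n_+}\beta^{r-i}(1-\beta)^{n_-}\le1 .$$

Replacing $\mathbf c$ by $-\mathbf c$ exchanges $i$ and $r-i$. Put $\kappa=\min\{i,r-i\}$. Applying Lemma 8 to both $\mathbf c$ and $-\mathbf c$, with $\beta=1-\delta$, gives
$$\sum_{\mathbf w}W(\mathbf w)\le2,\qquad\text{where}\quad W(\mathbf w)=\alpha^{\kappa}(1-\alpha)^{n_+}(1-\delta)^{r-\kappa}\delta^{n_-}. \tag{4}$$
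We choose
$$\eta=\epsilon/2,\qquad Z=1-\delta+\delta e^{-\eta},\qquad \alpha=\delta e^{-\eta}/Z .$$

Let $S$ be a $K$-set with a non-empty bounded cell. Let $\mathbf w$ be the vertex that minimizes $\langle\mathbf c,\cdot\rangle$ on the closure of that cell. By the optimality conditions,
$$S=\{j:\varphi_j(\mathbf w)<0\}\cup\{j:\varphi_j(\mathbf w)=0,\ \lambda_j<0\}.$$
Thus $\mathbf w$ determines $S$. Moreover, $K=n_-+i$ and $N-K=n_++r-i$.

Since $\delta\le1-\delta$ and $\kappa\le i$,
$$\delta^K(1-\delta)^{N-K}\le\delta^{n_-+\kappa}(1-\delta)^{n_++r-\kappa}=W(\mathbf w)\,e^{\eta\kappa}Z^{n_++\kappa}. \tag{5}$$

We now bound the last two factors. We have $n_+\ge N-K-r+\kappa$ and $\kappa\le r/2$. Therefore
$$\begin{aligned}\delta(n_++\kappa)-\kappa&\ge K(1-\delta)-\delta r-(1-2\delta)\kappa\\ &\ge K(1-\delta)-r/2\ \ge\ \epsilon K/2 .\end{aligned}$$
Also $\ln Z\le-\delta\eta+\delta\eta^2/2$ and $\delta(n_++\kappa)\le K$. It follows that
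$$e^{\eta\kappa}Z^{n_++\kappa}\le\exp\left(-\frac{\eta\epsilon K}{2}+\frac{\eta^2K}{2}\right)=e^{-\epsilon^2K/8}.$$

Sum (5) over the sets $S$ and over the $2m$ arrangements, and apply (4). This gives
$$|\mathcal S|\,\delta^K(1-\delta)^{N-K}\le4m\,e^{-\epsilon^2K/8}.$$
By Stirling's formula, $\binom NK\delta^K(1-\delta)^{N-K}\ge(8K)^{-1/2}$. Since $m\le2K$,
$$|\mathcal S|\Big/\binom NK\le23K^{3/2}e^{-\epsilon^2K/8}.$$

If $m\le(1-\epsilon)m^\star$, then at least one of the two arguments applies. ∎

### C. Proof of Corollary 1

For these parameters, $m^\star=(2+o(1))K$. By the second assertion of Theorem 1 and averaging, there is a fixed matrix for which almost every weight-$K$ binary vector is the only non-negative solution. Take its columns as the points.

For such a set $S$, the barycenter of its points has only one representation as a convex combination of the $N$ points. Hence the smallest face containing the barycenter contains exactly the points of $S$, and these points are affinely independent. ∎

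## VI. Comparison Results

Table I lists the limiting number of tests per defective for $K=N^\theta$. For the scheme of [1], this ratio grows like $\log N$.

| $\theta$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ | $3/4$ | $9/10$ |
|---|---|---|---|---|---|---|
| Best design, exhaustive search [3]–[5] | 6 | 4 | 2 | 1 | 2/3 | 2/9 |
| Best design, LP (Theorems 1 and 2) | 6 | 4 | 2 | 2 | 2 | 2 |

*Table I: The limit of $m/K$ at the threshold.*

The behavior changes at $K=\sqrt N$. Below this point, relaxing integrality costs nothing to first order. Above it, binary matrices are as good for LP as arbitrary real matrices, and the only obstruction is geometric. When $K/N$ tends to a constant $\delta\in(0,1/2]$, the LP threshold is $2\delta(1-\delta)N$. This exceeds the number of tests in [6], [7] by a factor of order $\log N$.

These comparisons are asymptotic. The $o(1)$ terms of our construction decay slowly, and we claim no improvement over [1] at practical sizes. The peeling decoder of [1] is also faster than a general LP solver. Theorem 1 assumes exact counts, and it does not assert that one matrix recovers every defective set.

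## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* All sums run over items of the node. The first $2t+1$ rows show that
$$\sum_j d_j\big(a_jf(b_j)+v_jf'(b_j)\big)=0 \tag{6}$$
for every polynomial $f$ of degree at most $2t$.

Let $\mathcal B$ be the set of bins that contain a defective, and take $f(X)=\prod_{b\in\mathcal B}(X-b)^2$. Items in these bins contribute nothing to (6). At an integer $b\notin\mathcal B$ we have $f(b)>0$ and $|f'(b)|\le2tf(b)$. Since $a_j>2tv_j$, every item outside these bins has a positive coefficient in (6). Such items are non-defective, so (1) forces $d_j=0$ for all of them.

By Hermite interpolation, the values of $f$ and $f'$ on $\mathcal B$ can be prescribed freely with $\deg f\le2t$. Put $\xi_j=v_j/a_j$. Then (6) gives, for each $b\in\mathcal B$,
$$\sum_{j:\,b_j=b}a_jd_j=0,\qquad\sum_{j:\,b_j=b}a_j\xi_jd_j=0. \tag{7}$$

The five digit rows give $\sum_jh_jd_j=0$. We can write $h_j=a_j(D^4\xi_j^2+\varepsilon_j)$ with $0\le\varepsilon_j<1$. For an item $j$ with $b_j\in\mathcal B$, let $j^*$ be the unique defective in its bin. Subtracting suitable multiples of (7) yields
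$$\sum_{j:\,b_j\in\mathcal B}a_jd_j\Big(D^4(\xi_j-\xi_{j^*})^2+\varepsilon_j-\varepsilon_{j^*}\Big)=0. \tag{8}$$

If $j$ is defective, the bracket in (8) is zero. Otherwise $(u_j,v_j)$ and $(u_{j^*},v_{j^*})$ are distinct coprime pairs. Then $\xi_j$ and $\xi_{j^*}$ are distinct fractions with denominators at most $D$. They differ by at least $D^{-2}$, so the bracket is positive.

By (1), $d_j=0$ for every non-defective $j$. The first identity in (7) then gives $d_j=0$ for the defectives as well. ∎

*Proof of Lemma 2.* Place a simple root at $b+\frac12$ whenever $\mathbf x$ changes value between positions $b$ and $b+1$. After a choice of sign, this gives a polynomial $f$ of degree at most $t$ that is negative at the defective positions and positive at the others. The signature implies $\sum_bf(b)d_b=0$. By (1) and (2), each term is non-negative, so each term is zero. ∎

*Proof of Lemma 3.* Let $\Pi=q_1\cdots q_s$, and let $(c_1,\dots,c_s)$ be a column of $\mathbf U$. By the Chinese remainder theorem, there is an integer $0\le w<\Pi$ with $w\equiv-c_i\pmod{q_i}$ for all $i$. Put $c_i'=(c_i+w)/q_i$. These are non-negative integers, and
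$$c_i=q_ic_i'-w,\qquad \max_ic_i'\le\big(\max_ic_i+\Pi\big)/q .$$
The first relation is linear, with the same coefficients for every column.

Store $w$ in a new row, and continue with $(c_1',\dots,c_s')$. After $\nu$ such steps there are $\nu$ new rows, with entries less than $\Pi$. The other $s$ rows have entries at most $E/q^\nu+\Pi\le B$. Reversing the steps expresses each row of $\mathbf U$ as a linear combination of these $s+\nu$ rows. ∎

*Proof of Lemma 4.* Add the tests of all the chosen lines through $g$, and subtract the test of the point $g$.

If $g(j)=g$, then item $j$ belongs to exactly $c_j$ of these line tests and does not belong to the point test. Its coefficient is $c_j$.

If $g(j)\ne g$, then only one line passes through both points. Item $j$ belongs to the test of that line if and only if it belongs to the test of $g$. Its coefficient is zero. ∎

*Proof of Lemma 5.* Put $B=\lfloor p/\log p\rfloor$ and $q=\lfloor B^{1/s}/4\rfloor$. Then
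$$\log q=(1-o(1))(\log p)/s=\Omega\big((\log p)^{2/3}\big).$$
By the prime number theorem, $[q,2q]$ contains $s$ distinct primes when $p$ is large. Their product is at most $(2q)^s\le B/2$.

Apply Lemma 3 at every node, with
$$\nu=\max\big\{0,\ \lceil\log(2E/B)/\log q\rceil\big\}.$$
Since $s\to\infty$, we have $s+\nu\le(1+o(1))\,s\max\{1,\log E/\log p\}$.

For each of the $s+\nu$ row indices, apply Lemma 4 with $c_j$ equal to the entry of item $j$ in that row of $\mathbf U'_{g(j)}$. Each index uses $p^2+Bp=(1+o(1))p^2$ tests. Together these tests span every row of every $\mathbf U'_g$, and hence every row of every $\mathbf U_g$. ∎

*Proof of Lemma 7.* For $S\in\mathcal S$, put $\sigma_j=-1$ if $j\in S$ and $\sigma_j=1$ otherwise. There is no non-zero vector $\boldsymbol\gamma\ge\mathbf 0$ with $\sum_j\gamma_j\sigma_j\mathbf a_j=\mathbf 0$. Otherwise, adding a small positive multiple of $(\gamma_j\sigma_j)_j$ to $\mathbf x$ would give a second solution of (LP). By Gordan's theorem, the open cone
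$$\mathcal C_S=\{\mathbf w\in\mathbb R^m:\ \sigma_j\langle\mathbf a_j,\mathbf w\rangle>0\ \text{ for all }j\}$$
is non-empty.

These finitely many cones remain non-empty after a small perturbation of the columns. So we may assume that, for each $r\le m$, any $r$ columns truncated to their first $r$ coordinates are independent. Identify $\mathbb R^r$ with the span of the first $r$ coordinate vectors. For $0\le r<m$ and each choice of sign, the functions
$$\varphi_j(\mathbf w)=\langle\mathbf a_j,(\mathbf w,\pm1,0,\dots,0)\rangle,\qquad\mathbf w\in\mathbb R^r,$$
form a simple arrangement. These are the $2m$ arrangements.

Given $S$, choose $r$ such that $\mathcal C_S$ meets $\mathbb R^{r+1}$ but not $\mathbb R^r$. After scaling a point of the intersection, we see that the cell of $S$ is non-empty in one of the two arrangements of dimension $r$.

Suppose that this cell is unbounded. Then some non-zero $\mathbf w\in\mathbb R^r$ satisfies $\sigma_j\langle\mathbf a_j,\mathbf w\rangle\ge0$ for all $j$. At most $r-1$ of these inequalities are tight, and the corresponding truncated columns are independent. A small perturbation of $\mathbf w$ within $\mathbb R^r$ therefore makes all the inequalities strict. This contradicts the choice of $r$. ∎

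*Proof of Lemma 8.* Form a random polyhedron as follows. For each $j$, impose the constraint $\varphi_j\le0$ with probability $\alpha$, and impose the constraint $\varphi_j\ge0$ with probability $\beta$. All these choices are independent.

For a vertex $\mathbf w$, let $\mathcal E_{\mathbf w}$ be the event that:

- no constraint violated by $\mathbf w$ is imposed;
- for each $j$ with $\varphi_j(\mathbf w)=0$, the constraint $\lambda_j\varphi_j\ge0$ is imposed.

The probability of $\mathcal E_{\mathbf w}$ is $\alpha^{i}(1-\alpha)^{n_+}\beta^{r-i}(1-\beta)^{n_-}$. On this event $\mathbf w$ is feasible, and every feasible point $\mathbf w'$ satisfies
$$\langle\mathbf c,\mathbf w'-\mathbf w\rangle=\sum_{j:\,\varphi_j(\mathbf w)=0}\lambda_j\varphi_j(\mathbf w')\ge0,$$
with equality only if $\mathbf w'=\mathbf w$. Thus $\mathbf w$ is the unique minimizer of $\langle\mathbf c,\cdot\rangle$ on the polyhedron. The events $\mathcal E_{\mathbf w}$ are therefore disjoint, and their probabilities sum to at most one. ∎
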